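\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Inverting Attention without Expanding the Hessian:\\ A Short Proof via Cauchy's Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers often process private data, so it matters how much the output of an attention layer reveals about its input. Deng, Song, Xie and Yang model the recovery of an input $X \in \R^{d \times n}$ as a regularized regression problem. They show that Newton's method, started from a good point, solves it in logarithmically many iterations. Their proof expands the Hessian entry by entry. We give a short proof that needs no formula for any derivative of attention. The loss stays bounded when the input is given a small imaginary part, and Cauchy's estimate turns this one bound into both Hessian estimates that Newton's method requires. For parameters bounded by $R$, the argument also lowers the constant in the initialization condition from $O(n^3d^3R^{10})$ to $O(ndR^{10})$.
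\end{abstract}

\section{Introduction}

The transformer \cite{vsp+17} is the standard architecture for language models, and attention is its central operation. An attention layer replaces each token by a weighted average of value vectors, with weights determined by comparing queries and keys.

\begin{definition}[Attention layer]\label{def:att}
Let $W \in \R^{d \times d}$ be the combined query and key weights, and let $V \in \R^{d \times d}$ be the value weights. For an input $X \in \R^{d \times n}$, the output of the layer is
\begin{align*}
F(X) := \underbrace{D(X)^{-1} A(X)}_{n \times n} \underbrace{X^\top V}_{n \times d},
\quad \text{where} \quad A(X) := \exp(X^\top W X), \quad D(X) := \diag(A(X) \mathbf{1}_n).
\end{align*}
\end{definition}

The input may be confidential even when the weights are public. This led Deng, Song, Xie and Yang \cite{dsxy23} to study the following inverse problem.

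\begin{definition}[Regression model]\label{def:L}
Given $W, V$, a target $B \in \R^{n \times d}$ and $\gamma \geq 0$, we seek a minimizer $X^* \in \R^{d \times n}$ of
\begin{align*}
L_\gamma(X) := L(X) + \gamma \|X\|_F^2, \quad \text{where} \quad L(X) := \sum_{i=1}^n \sum_{j=1}^d (F(X)_{i,j} - b_{i,j})^2 .
\end{align*}
\end{definition}

Their main theorem says that Newton's method finds $X^*$ quickly from a good initial point. The proof splits the second derivatives of $F$ into four index cases, with $45$ groups of terms in total, then reassembles and bounds them. The convergence argument uses only two numbers from this calculation: a lower bound on the Hessian and its Lipschitz constant. We therefore ask:
\begin{center}
{\it can these two numbers be obtained without differentiating the attention layer?}
\end{center}

\subsection{Our Result}

They can, and this gives a short proof of the main theorem of \cite{dsxy23} (Theorems 1.3 and J.1 there).

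\begin{theorem}[Informal version of Theorem~\ref{thm:formal}]\label{thm:informal}
Let $R>1$ bound the Frobenius norms of $W, V, X^*, X_0$ and the absolute values of the entries of $B$. Suppose $\nabla^2 L_\gamma(X^*) \succeq l I$ with $l>0$, which holds automatically once $\gamma$ exceeds a threshold of order $ndR^8$. Let $M \|X_0 - X^*\|_F \leq 0.1 l$, where $M = O(ndR^{10})$.

Then Newton's method, started at $X_0$, comes within distance $\epsilon$ of $X^*$ in $O(\log(\|X_0 - X^*\|_F/\epsilon))$ iterations, each taking $\poly(n,d)$ time.
\end{theorem}

The statement in \cite{dsxy23} has $M = O(n^3d^3R^{10})$ and allows a failure probability $\delta$. A smaller $M$ admits more initial points, and the algorithm here is deterministic, so that statement follows for every $\delta$. The parameter $l$ is not defined in \cite{dsxy23}. We give it its meaning in \cite{lsz23}, on which their convergence step relies: a positive lower bound on the Hessian. We need this bound only at $X^*$.

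\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prel} fixes notation and recalls Cauchy's estimate. Section~\ref{sec:overview} explains the idea. Section~\ref{sec:conclusion} discusses the regularizer and an open question. The complete proof is in Appendices~\ref{sec:bound}--\ref{sec:final}.

\section{Related Works}\label{sec:related}

\paragraph{Newton's Method for Attention-Inspired Regression.}
\cite{lsz23} treats regularized $\exp$, $\cosh$ and $\sinh$ regression by showing that the Hessian is positive definite and Lipschitz, and then applying Newton's method. \cite{dsxy23} carries out this plan for the input of an attention layer, and we know of no other proof of their theorem. We keep the plan and replace the proofs of both Hessian estimates. The final step is the classical local analysis of Newton's method (see \cite[Section 1.2]{n04}), which we write out in full.

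\paragraph{Derivatives of Attention.}
\cite{kpm21} shows that self-attention is not globally Lipschitz, and \cite{cap24} estimates its Lipschitz constant on bounded inputs. Both work from the Jacobian. \cite{lky+24} bounds partial derivatives of transformers of every order through a combinatorial analysis of their components. \cite{cwww26} bounds derivatives of attention with respect to its parameters, up to third order, by direct differentiation. Our proof uses none of these calculations.

\paragraph{Softmax in the Complex Plane.}
Complex numbers in a narrow sector cannot cancel. This observation is a standard tool in the study of partition functions \cite{b16}. The closest use of it to ours is in \cite{s26}, which excludes zeros of the softmax denominator from a strip in order to bound the Taylor radius of cross-entropy with linearized logits. \cite[Appendix D]{lsv18} uses Cauchy's estimate to control the derivatives of the logistic loss. Both ingredients of our proof are thus known. Our contribution is to combine them for the attention loss, where they replace the whole Hessian calculation of \cite{dsxy23}.

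\section{Preliminary}\label{sec:prel}

Section~\ref{sub:notations} gives our conventions and standing assumption. Section~\ref{sub:cauchy} states the one tool we use beyond calculus and linear algebra.

\subsection{Notations}\label{sub:notations}

We write $[n] = \{1,\dots,n\}$, $\mathbf{1}_n$ for the all-ones vector, and $\mathbf{i}$ for the imaginary unit. The functions $\exp$, $\re$ and $\im$ act entrywise. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|$. When differentiating, we identify $\R^{d \times n}$ with $\R^{nd}$, and $\nabla^k L(X)[U_1,\dots,U_k]$ is the $k$-th derivative in the directions $U_1,\dots,U_k$. Running time counts real arithmetic operations and evaluations of $\exp$.

For $Z \in \CC^{d \times n}$, we define $A(Z)$, $D(Z)$, $F(Z)$ and $L(Z)$ by the formulas in Definitions~\ref{def:att} and~\ref{def:L}, with no complex conjugation. Thus $L$ is holomorphic on the open set where $D(Z)$ is invertible.

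\begin{assumption}[Bounded parameters]\label{ass:bounded}
For some $R>1$, we have $\|W\|_F \leq R$, $\|V\|_F \leq R$, and $|b_{i,j}| \leq R$ for all $i \in [n]$, $j \in [d]$.
\end{assumption}

\subsection{Cauchy's Estimate}\label{sub:cauchy}

\begin{fact}[Cauchy's estimate, {\cite[Section 2.2]{h90}}]\label{fac:cauchy}
Let $\phi$ be holomorphic in a neighborhood of $P = \{z \in \CC^k : |z_1|,\dots,|z_k| \leq \rho\}$, with $|\phi| \leq K$ on $P$. Then $|\partial_1 \cdots \partial_k \phi(0)| \leq K \rho^{-k}$.
\end{fact}

This is the one-variable inequality $|g'(0)| \leq \rho^{-1} \max_{|z| = \rho} |g(z)|$, applied to each variable in turn.

\section{Recovering Data via Complex Inputs}\label{sec:overview}

For a real input, each entry of $F$ is a weighted average of entries of $X^\top V$. It is therefore $O(R^2)$ when $\|X\|_F = O(R)$, however large the exponentials are. Now add an imaginary part of size about $R^{-2}$ to the input. Every exponential then has argument at most one radian in absolute value, so a row sum of $A$ loses at most a factor of two to cancellation. Hence $L$ is still $O(ndR^4)$ (Lemma~\ref{lem:bound}).

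By Cauchy's estimate, each derivative now costs a factor $O(R^2)$. The second derivative of $L$ is $O(ndR^8)$, which tells us how much regularization makes the Hessian positive definite. The third is $O(ndR^{10})$, which is the Lipschitz constant of the Hessian (Lemma~\ref{lem:hessian}). With these two bounds, each Newton step divides the error by at least $18$ (Theorem~\ref{thm:formal}).

\section{Conclusion and Future Discussion}\label{sec:conclusion}

The recovery theorem of \cite{dsxy23} follows from one bound on the loss at complex inputs. We close with three comments on the regularizer, none of which is used in the proof. The first two start from the fact that $F(0)=0$, which gives
\begin{align}\label{eq:small}
\gamma \|X^*\|_F^2 \leq L_\gamma(X^*) \leq L_\gamma(0) = \|B\|_F^2 \leq ndR^2 .
\end{align}

\paragraph{Zero is a good initial point.}
Let $\gamma \geq 10^5 ndR^8$, and take $l = \gamma$ and $M = 2 \cdot 10^6 ndR^{10}$ as in Theorem~\ref{thm:formal}. By Eq.~\eqref{eq:small}, $\|X^*\|_F \leq 1/(300R^3)$, so $M\|X^*\|_F \leq 10^4 ndR^7 \leq 0.1 l$. In this regime $X_0 = 0$ always satisfies the initialization condition.

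\paragraph{A smaller regularizer suffices.}
We have not optimized the constant $10^5$. The estimate inside the proof of \cite{dsxy23} corresponds to $l = 2\gamma - 72ndR^8$ for $\gamma > 36ndR^8$, and this range is covered too. Indeed, let $\gamma \geq 36ndR^3$. Then Eq.~\eqref{eq:small} gives $\|X^*\|_F \leq 1/(6\sqrt{R})$. On the complex ball $\|Z\|_F \leq 1/\sqrt{R}$ we have $2R\|\re Z\|_F \|\im Z\|_F \leq R\|Z\|_F^2 \leq 1$, so $|L| \leq 9ndR^2$ there by Lemma~\ref{lem:bound}. Fact~\ref{fac:cauchy} with $k=2$ and $\rho = 5/(12\sqrt{R})$ gives $\|\nabla^2 L(X^*)\| \leq 52ndR^3$. Thus Theorem~\ref{thm:formal} applies with $l = 2\gamma - 52ndR^3 > 0$.

\paragraph{What is recovered.}
Both here and in \cite{dsxy23}, the algorithm approximates the regularized minimizer. By Eq.~\eqref{eq:small}, a large $\gamma$ pulls this point toward zero, so it need not be close to an input that produced $B$. Theorem~\ref{thm:formal} also allows $\gamma = 0$. If $B = F(X^*)$ and the Jacobian $J$ of $F$ at $X^*$ is invertible, then $\nabla^2 L(X^*) = 2J^\top J \succ 0$, and a good initial point leads to the true input. We leave open how to find such an initial point.

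\appendix

\bigskip
\paragraph{Roadmap.}
Appendix~\ref{sec:bound} bounds the loss at complex inputs. Appendix~\ref{sec:hessian} deduces the two Hessian estimates, and Appendix~\ref{sec:final} proves the theorem.

\section{Bound for the Loss Function}\label{sec:bound}

\begin{lemma}[The loss at complex inputs]\label{lem:bound}
Suppose that
\begin{itemize}
\item Assumption~\ref{ass:bounded} holds;
\item $Z = X + \mathbf{i} Y$, where $X, Y \in \R^{d \times n}$ satisfy $2R \|X\|_F \|Y\|_F \leq 1$.
\end{itemize}
Then $L$ is holomorphic near $Z$, and $|L(Z)| \leq ndR^2 (2\|Z\|_F + 1)^2$.
\end{lemma}

\begin{proof}
Every entry of $\im(Z^\top W Z) = X^\top W Y + Y^\top W X$ has absolute value at most $2R\|X\|_F\|Y\|_F \leq 1$. Since $\cos 1 > 1/2$, the entries $a_{i,m}$ of $A(Z) = \exp(Z^\top W Z)$ satisfy $\re a_{i,m} \geq |a_{i,m}|/2$. So for each $i \in [n]$,
\begin{align}\label{eq:sector}
\Big| \sum_{m=1}^n a_{i,m} \Big| \geq \sum_{m=1}^n \re a_{i,m} \geq \frac{1}{2} \sum_{m=1}^n |a_{i,m}| > 0 .
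\end{align}
Hence $D(Z)$ is invertible and $L$ is holomorphic near $Z$. Moreover,
\begin{align*}
|F(Z)_{i,j}| = \frac{| \sum_{m} a_{i,m} (Z^\top V)_{m,j} |}{| \sum_m a_{i,m} |} \leq 2 \max_{m \in [n]} |(Z^\top V)_{m,j}| \leq 2R\|Z\|_F,
\end{align*}
where the first step is Definition~\ref{def:att}, the second uses Eq.~\eqref{eq:sector}, and the third uses the Cauchy--Schwarz inequality. Each of the $nd$ summands of $L(Z)$ therefore has modulus at most $(2R\|Z\|_F + R)^2$.
\end{proof}

\section{Hessian is Bounded and Lipschitz}\label{sec:hessian}

\begin{lemma}[Hessian estimates]\label{lem:hessian}
Suppose that
\begin{itemize}
\item Assumption~\ref{ass:bounded} holds;
\item $X, Y \in \R^{d \times n}$ satisfy $\|X\|_F, \|Y\|_F \leq 3R$.
\end{itemize}
Then
\begin{itemize}
\item {\bf Part 1.} $\|\nabla^2 L(X)\| \leq 10^5 ndR^8$.
\item {\bf Part 2.} $\|\nabla^2 L(X) - \nabla^2 L(Y)\| \leq 2 \cdot 10^6 ndR^{10} \cdot \|X - Y\|_F$.
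\end{itemize}
\end{lemma}

\begin{proof}
Let $U_1,\dots,U_k \in \R^{d \times n}$ have unit Frobenius norm, and put $\rho := 1/(8kR^2)$. For complex $z_1,\dots,z_k$ of modulus at most $\rho$, the matrix $Z = X + z_1U_1 + \dots + z_kU_k$ satisfies
\begin{align*}
\|\im Z\|_F \leq \|Z - X\|_F \leq \frac{1}{8R^2} \quad \text{and} \quad \|\re Z\|_F \leq \|Z\|_F \leq 4R .
\end{align*}
By Lemma~\ref{lem:bound}, $\phi(z) := L(Z)$ is holomorphic near this polydisc and is bounded on it by $ndR^2(8R+1)^2 \leq 81ndR^4$. Fact~\ref{fac:cauchy} gives
\begin{align*}
|\nabla^k L(X)[U_1,\dots,U_k]| = |\partial_1 \cdots \partial_k \phi(0)| \leq 81 ndR^4 \cdot (8kR^2)^k .
\end{align*}
Taking $k=2$ proves Part 1, since $81 \cdot 16^2 < 10^5$. Taking $k=3$ at each point of the segment from $Y$ to $X$ and integrating proves Part 2, since $81 \cdot 24^3 < 2 \cdot 10^6$.
\end{proof}

\section{Final Result}\label{sec:final}

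\begin{theorem}[Main result, formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Let $X^*$ minimize $L_\gamma$ over $\R^{d \times n}$, and suppose that the following hold.
\begin{itemize}
\item Bounded parameters: Assumption~\ref{ass:bounded} holds, and $\|X^*\|_F, \|X_0\|_F \leq R$.\footnote{The bound on $X_0$ loses nothing. Projecting $X_0$ onto the ball of radius $R$ does not increase its distance to $X^*$.}
\item Regularization: either $\gamma \geq 10^5 ndR^8$ and $l := \gamma$, or, more generally, $\gamma \geq 0$ and $l>0$ are any numbers with $\nabla^2 L_\gamma(X^*) \succeq l I$.
\item Good initial point: $M\|X_0 - X^*\|_F \leq 0.1 l$, where $M := 2 \cdot 10^6 ndR^{10}$.
\end{itemize}
Then the Newton iterates
\begin{align*}
X_{t+1} := X_t - (\nabla^2 L_\gamma(X_t))^{-1} \nabla L_\gamma(X_t)
\end{align*}
are well defined and satisfy $\|X_t - X^*\|_F \leq 18^{-t} \|X_0 - X^*\|_F$. In particular, for any $\epsilon > 0$, we have $\|X_T - X^*\|_F \leq \epsilon$ as soon as $T \geq \log_{18}(\|X_0 - X^*\|_F/\epsilon)$. Each iteration is deterministic and takes $O(n^3d^3(n+d))$ time.
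\end{theorem}

\begin{proof}
Write $H(X) := \nabla^2 L_\gamma(X) = \nabla^2 L(X) + 2\gamma I$. If $\gamma \geq 10^5 ndR^8$, then $H(X^*) \succeq \gamma I$ by Part 1 of Lemma~\ref{lem:hessian}. So $H(X^*) \succeq lI$ in both cases.

{\bf Convergence.} Let $E_t := X_t - X^*$ and $r_t := \|E_t\|_F$. Since $r_0 \leq 2R$, the closed ball of radius $r_0$ around $X^*$ lies in $\{\|X\|_F \leq 3R\}$. By Part 2 of Lemma~\ref{lem:hessian}, $H$ is $M$-Lipschitz on this ball.

Assume inductively that $r_t \leq r_0$. Then $H(X_t) \succeq (l - Mr_t) I \succeq 0.9 l I$, so $X_{t+1}$ is defined, and
\begin{align*}
r_{t+1}
= & ~ \Big\| H(X_t)^{-1} \int_0^1 \big( H(X_t) - H(X^* + sE_t) \big) E_t \, \d s \Big\|_F \\
\leq & ~ \frac{1}{0.9 l} \int_0^1 M (1-s) r_t^2 \, \d s \\
\leq & ~ r_t / 18,
\end{align*}
where the first step uses $\nabla L_\gamma(X^*) = 0$ to write $\nabla L_\gamma(X_t) = \int_0^1 H(X^* + sE_t) E_t \, \d s$, the second uses the two bounds on $H$, and the third uses $Mr_t \leq 0.1 l$. This closes the induction and gives the rate.

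{\bf Running time.} Definitions~\ref{def:att} and~\ref{def:L} evaluate $L_\gamma$ with $O(n^2d + nd^2)$ scalar operations, each with at most two arguments. With each intermediate scalar, store its gradient and Hessian in the $nd$ entries of $X$. The chain rule updates these in $O(n^2d^2)$ time per operation; this is forward automatic differentiation. We obtain $\nabla L_\gamma(X_t)$ and $H(X_t)$ in $O(n^3d^3(n+d))$ time, and Gaussian elimination finds the Newton step in a further $O(n^3d^3)$ time.
\end{proof}

\end{document}
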